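\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eye}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\KL}{KL}

\title{A Short Proof of the Classification Theorem\\ for Linear Partial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear partial monitoring is a model of sequential decision making in which rewards and
observations are different linear functions of one unknown parameter. Kirschner, Lattimore and
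Krause showed that, up to logarithmic factors, a finite game has minimax regret $0$, $n^{1/2}$,
$n^{2/3}$ or $n$, and that \emph{information directed sampling} (IDS) attains these rates. We give
an elementary proof of the classification that also removes the logarithmic factors. The upper
bounds use sample averages and a one-line gap bound. The three lower bounds come from a single
two-point inequality, and the connectedness of convex sets replaces all polyhedral geometry. The
same gap bound yields a short proof of the guarantees for IDS.
\end{abstract}

\section{Introduction}

\emph{Partial monitoring} describes learners that must collect reward while seeing only indirect
signals about it \citep{Rus99}. The basic question is how the relation between signals and rewards
determines the growth of the regret. For the stochastic linear model with finitely many actions,
the answer is the classification theorem of \citet{KLK20}. Our purpose is to prove their result
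with as few tools as possible.

\paragraph{Linear Partial Monitoring}
A game consists of a non-empty compact action set $\cX\subset\RR^d$ and known matrices
$A_x\in\RR^{d\times m}$, $x\in\cX$. It is \emph{finite} if $k=|\cX|<\infty$. In round
$t=1,\dots,n$ the learner picks $x_t\in\cX$ and sees $a_t=A_{x_t}^\top\theta+\epsilon_t$, where
$\theta\in\RR^d$ is unknown and $\epsilon_t$ is noise. For $\phi\in\RR^d$ and $\cC\subset\RR^d$, put
\[
g_\phi(x)=\max_{y\in\cX}\ip{y-x,\phi}\,,\qquad
\cP(\phi)=\{x\in\cX: g_\phi(x)=0\}\,,\qquad
\cP(\cC)=\bigcup_{\phi\in\cC}\cP(\phi)\,.
\]
The regret is the sum of the gaps, $R_n=\sum_{t=1}^n g_\theta(x_t)$. Call $\cY\subset\cX$
\emph{observable} if
\[
x-y\in\spn(A_z:z\in\cY)\qquad\text{for all }x,y\in\cY\,.
\]
The game is \emph{globally observable} if $\cX$ is observable, and \emph{locally observable} if
$\cP(\cC)$ is observable for every convex $\cC\subset\RR^d$. The second condition implies the
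first, since $\cP(0)=\cX$. The \emph{Pareto optimal} actions are the extreme points of the convex
hull of $\cX$. These are the definitions of \citet{KLK20}.

\paragraph{Our Contributions}
Sections~\ref{sec:upper} and~\ref{sec:class} contain a complete proof that the minimax regret of a
finite game is $0$, $\Theta(n^{1/2})$, $\Theta(n^{2/3})$ or $\Theta(n)$, according to its
observability (Theorem~\ref{thm:class}). It rests on two observations. First, an action that is
optimal for $\phi$ is nearly optimal for $\theta$ whenever the two parameters predict similar
signals on a suitable observable set (Lemma~\ref{lem:gap}). It is therefore enough to match sample
averages, and we need no self-normalized concentration, log-determinant potential or information
ratio. Second, if observability fails on a convex set, then by connectedness it fails at a single
parameter (Lemma~\ref{lem:tie}). Any such parameter will do for the lower bound, however many
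actions are tied there. Neighboring actions, the dimensions of cells and the connectivity of the
neighborhood graph thus never enter.

The other half of the result of \citet{KLK20} is that IDS attains the rates up to logarithmic
factors without being told the class of the game. Section~\ref{sec:ids} derives this from
Lemma~\ref{lem:gap} as well, with high probability and for compact action sets. The proof of the
classification does not depend on that section.

\paragraph{Related work}
Games with finitely many outcomes were classified by \citet{BPS11}, \citet{BFPRS14} and
\citet{LS19}, in terms of the neighborhood graph. The linear model goes back to \citet{Lin14} and
\citet{CT16}, who reach the $n^{2/3}$ rate by forced exploration, as we do. \citet{KLK20} obtain
both upper bounds from the frequentist form \citep{KK18} of IDS \citep{RVR14}. Their $n^{2/3}$
lower bound passes through the neighborhood graph, whose connectivity over convex sets they prove
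by a perturbation and dimension argument. The simplest treatment we know is that of \citet{KLK23},
which also allows constrained parameters. Its upper bounds again go through IDS, now with the
generalized information ratio of \citet{LG21}. The same rates appear for adversarial linear games
through exploration by optimization \citep{DEC25}, and for contextual games with finitely many
outcomes through regression oracles \citep{BQJZ26}.

Our policy for locally observable games eliminates actions, in the tradition of \citet{BPS11} and
\citet{BZS12}. Those algorithms estimate reward differences between neighbors, whereas ours only
intersects constraints on the signals. Letting the confidence level depend on the sample size to
save a logarithm is familiar from bandits \citep{AB09,AO10}. The accounting we use, which charges
the first failed phase at the current scale of the gaps, appears for linear bandits in
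\citet{Wang26}. Two-point testing is the standard method for lower bounds \citep{LS20} and is also
the one used by \citet{KLK20}.

\paragraph{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean or the operator norm, $\|v\|_V^2=v^\top Vv$, and
$\eye_d$ is the identity matrix. The span of a family of matrices is the span of their columns. For
non-empty compact $\cY\subset\cX$ we use the seminorm $|v|_\cY=\max_{z\in\cY}\|A_z^\top v\|$.

\paragraph{Assumptions}
As in \citet{KLK20}, $\|\theta\|\le1$, $\|A_x\|\le1$, the map $x\mapsto A_x$ is continuous and
$\cX$ has diameter at most one. In particular $g_\theta\le1$. There is a known $\rho>0$ such that,
given the past and $x_t$, each noise coordinate satisfies
$\EE e^{\lambda\epsilon_{t,i}}\le e^{\lambda^2\rho^2/2}$ for all $\lambda\in\RR$.

\section{Upper Bounds for Linear Partial Monitoring}\label{sec:upper}

\subsection{A General Gap Bound}

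The \emph{alignment constant} $\alpha(\cY)$ of \citet{KLK20} is the least number in $[0,\infty]$
such that
\[
\ip{x-y,v}\le\sqrt{\alpha(\cY)}\,|v|_\cY\qquad\text{for all }x,y\in\cY\text{ and }v\in\RR^d\,.
\]
It is finite when $\cY$ is compact and observable. Indeed, both sides then depend only on the
orthogonal projection of $v$ onto $\spn(A_z:z\in\cY)$, and on this finite-dimensional space
$|\cdot|_\cY$ is a norm. We abbreviate $\alpha=\alpha(\cX)$.

\begin{lemma}\label{lem:gap}
Let $\phi,\psi\in\RR^d$, and let $\cY\supset\cP(\phi)\cup\cP(\psi)$ be compact and observable. Then
every $x\in\cP(\phi)$ satisfies $g_\psi(x)\le\sqrt{\alpha(\cY)}\,|\psi-\phi|_\cY$.
\end{lemma}
\begin{proof}
Take $y\in\cP(\psi)$. As $\ip{y-x,\phi}\le0$, we have
$g_\psi(x)=\ip{y-x,\psi}\le\ip{y-x,\psi-\phi}$.
\end{proof}

For the rest of this section the game is finite. To \emph{sample $\cY$ $N$ times} is to play each
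$z\in\cY$ for $N$ rounds, in a fixed order. If $\bar a_z$ is the average observation from $z$ in
these rounds, the \emph{misfit} of a parameter is the convex function
\[
L(\phi)=\max_{z\in\cY}\|A_z^\top\phi-\bar a_z\|\,.
\]
The triangle inequality gives $|\theta-\phi|_\cY\le L(\theta)+L(\phi)$. Given the history before
the sampling starts, each of the at most $km$ coordinates of the vectors
$\bar a_z-A_z^\top\theta$ is $\rho/\sqrt N$-subgaussian. Summing their variances and their tail
probabilities, respectively, we get
\begin{equation}\label{eq:misfit}
\EE[L(\theta)]\le\rho\sqrt{km/N}\,,\qquad
\PP[L(\theta)>r]\le2km\exp\Big(-\frac{Nr^2}{2m\rho^2}\Big)\quad\text{for }r\ge0\,.
\end{equation}

\subsection{Regret Bound for Globally Observable Games}

\begin{theorem}\label{thm:global}
In a finite globally observable game, some policy has
$\EE[R_n]\le2(k+\rho\sqrt{\alpha km})\,n^{2/3}$.
\end{theorem}
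\begin{proof}
Sample $\cX$ $N=\lceil n^{2/3}\rceil$ times, at a cost of at most $kN$. If any rounds remain, take
a minimizer $\phi$ of $L$ and play some $x\in\cP(\phi)$ in all of them. By Lemma~\ref{lem:gap},
$g_\theta(x)\le\sqrt\alpha\,(L(\theta)+L(\phi))\le2\sqrt\alpha\,L(\theta)$. Now apply the first
bound in \eqref{eq:misfit}.
\end{proof}

\subsection{Regret Bound for Locally Observable Games}

Under local observability, Lemma~\ref{lem:gap} applies with $\cY=\cP(\cC)$ for any non-empty convex
$\cC$, so the learner can restrict its sampling to actions that may still be optimal. Let
$\alpha_0$ be the largest of the finitely many values $\alpha(\cP(\cC))$.

\begin{theorem}\label{thm:local}
In a finite locally observable game, some policy has
$\EE[R_n]\le3km(1+C\rho\sqrt{\alpha_0mn})$, where $C$ is a universal constant.
\end{theorem}
\begin{proof}
Let $\cC_0=\RR^d$ and $\ell=\lfloor\log_2n\rfloor$. In phase $j=0,\dots,\ell$, sample
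$\cY_j=\cP(\cC_j)$ $2^j$ times, let $L_j$ be the resulting misfit, and put
\[
\cC_{j+1}=\{\phi\in\cC_j:L_j(\phi)\le r_j\}\,,\qquad r_j=\rho\sqrt{2m\,2^{-j}\log(n/2^j)}\,.
\]
If this set is empty, put $\cC_{j+1}=\cC_j$ instead. The sets $\cC_j$ are non-empty, convex and
nested. The phases have total length at least $n$, and we stop after round $n$. Say that phase $j$
\emph{fails} if it is completed and $L_j(\theta)>r_j$. By \eqref{eq:misfit}, this has probability
at most $2km\,2^j/n$.

Let $u_0=1$ and $u_j=2\sqrt{\alpha_0}\,r_{j-1}$ for $j\ge1$. If phase $j$ is reached without a
failure, then $g_\theta\le u_j$ on $\cY_j$. This is clear for $j=0$. For $j\ge1$ we have
$\theta\in\cC_j\subset\cC_{j-1}$ and $|\theta-\phi|_{\cY_{j-1}}\le2r_{j-1}$ for every
$\phi\in\cC_j$, so it follows from Lemma~\ref{lem:gap} with $\cY=\cY_{j-1}$.

Thus each phase $j$ up to and including the first failure costs at most $k2^ju_j$. If phase $j$ is
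the first to fail, all later actions still lie in $\cY_j$ and together cost at most $nu_j$. Hence
\[
\EE[R_n]\le\sum_{j=0}^{\ell}\Big(k2^j+n\cdot\frac{2km\,2^j}{n}\Big)u_j
\le3km\Big(1+4\sqrt{\alpha_0}\sum_{j<\ell}2^jr_j\Big)\,.
\]
With $i=\ell-j$ we have $2^i\le n/2^j<2^{i+1}$, so
$2^jr_j\le\rho\sqrt{2mn}\,\sqrt{(i+1)2^{-i}}$. This is summable over $i$.
\end{proof}

\section{Classification of Finite Games}\label{sec:class}

The minimax regret is $R_n^*=\inf\sup\EE[R_n]$, with the infimum over possibly randomized policies
and the supremum over parameters and noise that satisfy our assumptions. The lower bounds use only
independent $\mathcal N(0,\rho^2\eye_m)$ noise, so the theorem also holds if the noise is fixed to
be Gaussian.

\begin{theorem}\label{thm:class}
For every finite linear partial monitoring game,
\[
R_n^*=\begin{cases}
0&\text{if it has exactly one Pareto optimal action,}\\
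\Theta(n^{1/2})&\text{if it has more than one and is locally observable,}\\
\Theta(n^{2/3})&\text{if it is globally but not locally observable,}\\
\Theta(n)&\text{if it is not globally observable,}
\end{cases}
\]
where the implied constants depend only on the game and $\rho$.
\end{theorem}

Say that a unit vector $v$ is \emph{hidden from} $\cY$ if $A_z^\top v=0$ for all $z\in\cY$, while
$\ip{\cdot,v}$ is not constant on $\cY$. Passing to orthogonal complements shows that $\cY$ fails
to be observable exactly when some vector is hidden from it.

\begin{lemma}\label{lem:tie}
If a finite game is not locally observable, then some vector is hidden from $\cP(\phi)$ for some
$\phi\in\RR^d$.
\end{lemma}
\begin{proof}
Let $v$ be hidden from $\cP(\cC)$, where $\cC$ is convex. For each value $s$ of $\ip{\cdot,v}$ on
$\cP(\cC)$, let
\[
F_s=\bigcup_{x\in\cX:\,\ip{x,v}=s}\{\phi\in\cC:g_\phi(x)=0\}\,.
\]
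These finitely many sets are non-empty and closed in $\cC$, they cover $\cC$, and there are at
least two values of $s$. Since $\cC$ is connected, some $\phi$ lies in $F_s\cap F_{s'}$ with
$s\ne s'$. Then $v$ is hidden from $\cP(\phi)\subset\cP(\cC)$.
\end{proof}

The next lemma breaks a tie in two opposite ways. It uses the inequality of \citet{BH79}, which
states that any two probability measures satisfy $\int\min(dP,dQ)\ge\frac12e^{-\KL(P,Q)}$.

\begin{lemma}\label{lem:two}
Let $\|\phi\|\le1/2$, $\|v\|=1$ and $0<\eta\le1/2$, and suppose that $\kappa=\ip{x-y,v}>0$ for some
$x,y\in\cP(\phi)$. Fix a policy, and let $R$ be its worst-case expected regret under Gaussian
noise. Let $T$ be the expected number of rounds with $A_{x_t}^\top v\ne0$ when
$\theta=\phi+\eta v$. Then
\[
R\ge\frac{\kappa\eta n}{4}\exp\big(-2\eta^2T/\rho^2\big)\,.
\]
\end{lemma}
\begin{proof}
Comparing an action $z$ with $x$ and with $y$ gives
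\begin{equation}\label{eq:pm}
g_{\phi+\eta v}(z)\ge g_\phi(z)+\eta\ip{x-z,v}\,,\qquad
g_{\phi-\eta v}(z)\ge g_\phi(z)+\eta\ip{z-y,v}\,.
\end{equation}
So along any sequence of actions, the regrets for the two parameters $\phi\pm\eta v$ add up to at
least $\kappa\eta n$. If $P_\pm$ are the corresponding laws of the history, it follows that
$2R\ge\kappa\eta n\int\min(dP_+,dP_-)$. By the chain rule for relative entropy,
\[
\KL(P_+,P_-)=\EE_+\sum_{t=1}^n\frac{\|2\eta A_{x_t}^\top v\|^2}{2\rho^2}
\le\frac{2\eta^2T}{\rho^2}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
A polytope with one extreme point is a point, so in the first case $|\cX|=1$ and $R_n=0$. The other
upper bounds are Theorem~\ref{thm:local}, Theorem~\ref{thm:global} and $R_n\le n$. For the lower
bounds we apply Lemma~\ref{lem:two} to an arbitrary policy, recalling that $\cP(0)=\cX$.

\emph{At least two actions.} Take $\phi=0$, $v=(x-y)/\|x-y\|$ for two actions $x\ne y$, and
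$\eta=n^{-1/2}/2$. Since $T\le n$, we get $R\ge\frac\kappa8e^{-1/(2\rho^2)}n^{1/2}$.

\emph{Not globally observable.} Take $\phi=0$, $v$ hidden from $\cX$, and $\eta=1/2$. Then $T=0$
and $R\ge\kappa n/8$.

\emph{Not locally observable.} Take $\phi$ and $v$ from Lemma~\ref{lem:tie}. Positive scaling
preserves $\cP(\phi)$, so we may assume $\|\phi\|\le1/2$. Choose $c\in(0,1/2]$ with $g_\phi\ge2c$
outside $\cP(\phi)$, and let $\eta=cn^{-1/3}$. An action $z$ with $A_z^\top v\ne0$ lies outside
$\cP(\phi)$, so \eqref{eq:pm} gives $g_{\phi+\eta v}(z)\ge2c-\eta\ge c$. Therefore $R\ge cT$.
Either $R\ge n^{2/3}$, or else $\eta^2T\le c$ and $R\ge\frac{\kappa c}4e^{-2c/\rho^2}n^{2/3}$.
\end{proof}

\section{Application to Information Directed Sampling}\label{sec:ids}

Let $\cX$ now be compact and observable, with at least two elements. Let $\sigma>0$ be such that,
given the past and $x_t$, $\EE e^{\ip{u,\epsilon_t}}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\RR^m$.
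By H\"older's inequality $\sigma=\rho\sqrt m$ is always valid, and $\sigma=\rho$ is valid for
conditionally independent coordinates. Fix $\delta\in(0,1)$ and define
\begin{gather*}
V_t=\eye_d+\sum_{s\le t}A_{x_s}A_{x_s}^\top\,,\qquad
\hat\theta_t=V_t^{-1}\sum_{s\le t}A_{x_s}a_s\,,\qquad
\gamma_t=\log\det V_t\le d\log(1+t)\,,\\
\beta_t^{1/2}=1+\sigma\sqrt{\gamma_t+2\log\tfrac1\delta}\,,\qquad
\cE_t=\{\phi:\|\phi-\hat\theta_t\|_{V_t}^2\le\beta_t\}\,,\\
\Delta_t(x)=\min\Big\{1,\max_{\phi\in\cE_{t-1}}g_\phi(x)\Big\}\,,\qquad
I_t(x)=\log\det\big(\eye_m+A_x^\top V_{t-1}^{-1}A_x\big)\,.
\end{gather*}
IDS draws $x_t$ from a distribution $\mu_t$ on $\cX$ that minimizes
$(\int\Delta_t\,d\mu)^2/\int I_t\,d\mu$, where $0/0=0$. This is the algorithm of \citet{KLK20},
whose radius is written for $\sigma=1$. With probability at least $1-\delta$, $\theta\in\cE_t$ for
all $t$ (Appendix~\ref{app:conf}). The matrix determinant lemma gives
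$\sum_{t\le n}I_t(x_t)=\gamma_n$.

Let $\cP_t=\cP(\cE_{t-1})$, which is compact, and $\alpha_t=\alpha(\cP_t)$. Let
$b=\max_xI_1(x)\in(0,m]$, so that $I_t\le b$ for all $t$, and put
$\Gamma_n=\gamma_n+b\log\frac1\delta$.

\begin{theorem}\label{thm:ids}
For each $n\ge1$, with probability at least $1-3\delta$, the regret of IDS satisfies
\begin{align*}
R_n&\le11\,n^{2/3}(\alpha\beta_n\Gamma_n)^{1/3}+\log\tfrac1\delta
&&\text{in globally observable games,}\\
R_n&\le8\Big(\Gamma_n\sum_{t=1}^n\alpha_t\beta_t\Big)^{1/2}+\log\tfrac1\delta
&&\text{in locally observable games.}
\end{align*}
\end{theorem}

In finite locally observable games $\alpha_t\le\alpha_0$. Hence IDS with $\delta=1/(n+1)$ attains
the rates of Theorem~\ref{thm:class} in expectation, up to logarithmic factors. \citet{KLK20} state
these bounds with $1$ in place of $b$, and their proof uses $I_t\le1$. When this holds, as it does
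for $m=1$, we have $b\le1$ and recover their bounds. It can fail for vector observations, since
$A_x=\eye_d$ gives $I_1(x)=d\log2$. Appendix~\ref{app:b} removes $b$ from the leading terms in that
case too.

Write $D_t=\int\Delta_t\,d\mu_t$ and $J_t=\int I_t\,d\mu_t$. The use of first-order optimality to
control the cubic ratio below follows \citet{LG21} and \citet{KLK23}. What Lemma~\ref{lem:gap} adds
is one direct estimate for both observability conditions.

\begin{lemma}\label{lem:ratio}
In every round $D_t^3\le64\alpha\beta_tJ_t$. If $\cP_t$ is observable, then also
$D_t^2\le8\alpha_t\beta_tJ_t$.
\end{lemma}
\begin{proof}
For $y\in\cX$, the largest eigenvalue $\lambda$ of $A_y^\top V_{t-1}^{-1}A_y$ lies in $[0,1]$, so
$\lambda\le2\log(1+\lambda)\le2I_t(y)$. For $\phi,\psi\in\cE_{t-1}$ this gives
$\|A_y^\top(\psi-\phi)\|^2\le4\beta_{t-1}\lambda\le8\beta_tI_t(y)$. If $\cY\supset\cP_t$ is compact
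and observable and $z$ maximizes $I_t$ on $\cY$, Lemma~\ref{lem:gap} therefore yields
\begin{equation}\label{eq:width}
\Delta_t(x)^2\le8\alpha(\cY)\beta_tI_t(z)\qquad\text{for all }x\in\cP_t\,.
\end{equation}
With $\cY=\cP_t$ and $x=z$, this says that the point mass at $z$ has ratio at most
$8\alpha_t\beta_t$. The second claim follows.

For the first claim we may assume $D_t>0$. Some $A_y$ is non-zero, so the minimal ratio is finite
and $J_t>0$. Move $\mu_t$ towards the point mass at any $y\in\cX$. The logarithm of the ratio has a
non-negative derivative in this direction, that is,
\[
1+I_t(y)/J_t\le2\Delta_t(y)/D_t\,.
\]
Dropping either term on the left and using $\Delta_t\le1$, we obtain
\begin{equation}\label{eq:foc}
D_t\le2\Delta_t(y)\quad\text{and}\quad D_tI_t(y)\le2J_t\qquad\text{for all }y\in\cX\,.
\end{equation}
Now \eqref{eq:width} with $\cY=\cX$ and any $x\in\cP_t$ gives
$D_t^3\le4\Delta_t(x)^2D_t\le32\alpha\beta_tI_t(z)D_t\le64\alpha\beta_tJ_t$.
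\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ids}]
Let $U_t\in[0,1]$ be adapted, with conditional means $\bar U_t$. For $c>0$, convexity gives
$c^{U_t}\le1+(c-1)U_t$, and so $\EE\prod_{t\le n}c^{U_t}e^{-(c-1)\bar U_t}\le1$. By Markov's
inequality with $c=e$ and $c=1/e$, each of
\begin{equation}\label{eq:markov}
\textstyle\sum_tU_t\le2\sum_t\bar U_t+\log\frac1\delta\,,\qquad
\sum_t\bar U_t\le2\big(\sum_tU_t+\log\frac1\delta\big)
\end{equation}
fails with probability at most $\delta$. Apply the first to $\Delta_t(x_t)$ and the second to
$I_t(x_t)/b$, and note that $g_\theta\le\Delta_t$ when $\theta\in\cE_{t-1}$. With probability at
least $1-3\delta$, then, $R_n\le2\sum_tD_t+\log\frac1\delta$ and $\sum_tJ_t\le2\Gamma_n$.
Lemma~\ref{lem:ratio} and H\"older's inequality finish the two cases:
\[
\textstyle\sum_tD_t\le n^{2/3}\big(64\alpha\beta_n\sum_tJ_t\big)^{1/3}\,,\qquad
\sum_tD_t\le\big(8\sum_t\alpha_t\beta_t\big)^{1/2}\big(\sum_tJ_t\big)^{1/2}\,.\qedhere
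\]
\end{proof}

\section{Discussion}

The proof reduces the boundary between the two non-trivial rates to a question about ties. By
Lemma~\ref{lem:tie}, a finite game is locally observable exactly when every set $\cP(\phi)$ is
observable. Either the tied actions can always break their own tie, and elimination costs
$n^{1/2}$, or some tie can be broken only by actions with a constant gap, and the regret is at
least of order $n^{2/3}$.

The policies of Section~\ref{sec:upper} were chosen for their short analysis. They use the horizon,
and their bounds grow with $k$, which Theorem~\ref{thm:ids} avoids. We have not revisited the
extensions of \citet{KLK20} to curved action sets, contexts and kernels, or the constrained
parameter sets of \citet{KLK23}.

\appendix

\section{Additional Proofs}

This appendix concerns Section~\ref{sec:ids} only.

\subsection{The Confidence Ellipsoid}\label{app:conf}

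We recall the mixture argument of \citet{APS11}, written for vector observations. Let
$S_t=\sum_{s\le t}A_{x_s}\epsilon_s$. For each $u\in\RR^d$, the process
$\exp(\ip{u,S_t}/\sigma-\frac12u^\top(V_t-\eye_d)u)$ is a non-negative supermartingale starting at
one. So is its average over $u\sim\mathcal N(0,\eye_d)$, which equals
$\exp(\|S_t\|_{V_t^{-1}}^2/(2\sigma^2)-\gamma_t/2)$. By the maximal inequality, this average stays
below $1/\delta$ for all $t$ with probability at least $1-\delta$. On that event, the identity
$\hat\theta_t-\theta=V_t^{-1}(S_t-\theta)$ gives
$\|\hat\theta_t-\theta\|_{V_t}\le\|S_t\|_{V_t^{-1}}+1\le\beta_t^{1/2}$.

\subsection{Large Information Gains}\label{app:b}

Let $\Gamma_n'=\gamma_n+\log\frac1\delta$. We show that Theorem~\ref{thm:ids} holds with
$\Gamma_n'$ in place of $\Gamma_n$, provided that $8\Gamma_n'$ is added to its second bound.

Put $b_t=\max\{1,\max_yI_t(y)\}$ and $w_t=J_t/b_t$. Applying the second inequality of
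\eqref{eq:markov} to $I_t(x_t)/b_t$ instead of $I_t(x_t)/b$ gives $\sum_tw_t\le2\Gamma_n'$. In
rounds with $b_t=1$ we have $J_t=w_t$. In the other rounds \eqref{eq:foc} gives $D_t\le2w_t$, so
they contribute at most $8\Gamma_n'$ to $2\sum_tD_t$. This proves the second bound. For the first,
note that $\cE_{t-1}$ has diameter at most $2\beta_t^{1/2}$, so Lemma~\ref{lem:gap} and
\eqref{eq:foc} give $D_t^2\le16\alpha\beta_t$. Hence $D_t^3\le64\alpha\beta_tw_t$ in both kinds of
round, and H\"older's inequality applies as before.

\end{document}
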